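# On the number of antipodal faces of a polyhedral cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two faces of a polyhedral cone are antipodal if the maximal angle of the cone is achieved by vectors taken from their relative interiors. A cone with $N$ faces has at most $N^2$ such pairs, an estimate that Iusem and Seeger expected to be far from optimal. We prove that, for a prescribed maximal angle $\theta\in\,]0,\pi[$, the order $N^2$ is attained in $\mathbb R^d$ exactly when $d\ge5$ if $\theta\ne\pi/2$, and exactly when $d\ge 6$ if $\theta=\pi/2$. Below these thresholds the number of pairs is $O(N)$, except possibly for obtuse $\theta$ in $\mathbb R^4$, where we obtain $O(N^{8/5+\varepsilon})$. For obtuse $\theta$ and fixed $d\geq 3$, we also construct cones with at most $p$ generators whose set of antipodal pairs of vectors is finite and has size of order $p^{\lfloor (d-1)/2\rfloor}$.

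**Key words.** Polyhedral cone - Maximal angle - Antipodal faces - Diameter graph - Lenz configuration.

**Mathematics Subject Classification:** 52A40, 52B05, 52C10, 90C26.

## 1. Introduction

How often can a set attain its diameter? For $n$ points in three-space the answer is at most $2n-2$, as conjectured by Vázsonyi and proved by Grünbaum, Heppes and Straszewicz. In four-space, Lenz obtained about $n^2/4$ diameters by placing the points on two orthogonal circles [4, 14]. We study the corresponding question for the maximal angle of a polyhedral cone. Here the optimal vectors need not lie on extreme rays, so one counts faces.

Let $S_d$ be the unit sphere of $\mathbb R^d$. For a nonzero polyhedral cone $K\subset\mathbb R^d$, put

$$\theta_{max}(K)=\max_{u,v\in K\cap S_d}\arccos\langle u,v\rangle .$$

The ordered pairs $(u,v)$ achieving this maximum are called *antipodal* and form the set $\mathcal A(K)$. The set of all faces of $K$ is $\mathcal F(K)$. The next notion is due to Iusem and Seeger [7].

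**Definition 1.1.** Faces $U,V$ of $K$ are *antipodal* if $\operatorname{ri}U\times\operatorname{ri}V$ meets $\mathcal A(K)$. The set of ordered pairs of antipodal faces is denoted by $\mathcal B(K)$.

Section 3 of [7] ends with the inequality

$$\operatorname{card}\mathcal B(K)\le[\operatorname{card}\mathcal F(K)]^2 \tag{1}$$

and with the comment that a substantial improvement is possible. To see how far one can go, define

$$\beta_{d,\theta}(N)=\max\{\operatorname{card}\mathcal B(K):\ K\subset\mathbb R^d \text{ polyhedral},\ \theta_{max}(K)=\theta,\ \operatorname{card}\mathcal F(K)\le N\}.$$

We always take $\theta\in\,]0,\pi[$, which means that $K$ is pointed and is not a ray.

**Theorem 1.2.** *Fix $d\ge3$ and $\theta\in\,]0,\pi[$. As $N\to\infty$, the order of growth of $\beta_{d,\theta}(N)$ is as follows, where $\varepsilon>0$ is arbitrary.*

| | $d=3$ | $d=4$ | $d=5$ | $d\ge6$ |
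|---|---|---|---|---|
| $\theta<\pi/2$ | $N$ | $N$ | $N^2$ | $N^2$ |
| $\theta=\pi/2$ | $N$ | $N$ | $N$ | $N^2$ |
| $\theta>\pi/2$ | $N$ | $\Omega(N)$ and $O(N^{8/5+\varepsilon})$ | $N^2$ | $N^2$ |

Thus, in every dimension $d\ge5$, inequality (1) can be improved by no more than a constant factor. One entry of the table is not determined exactly, but the least dimension with quadratic growth is found for every angle.

Our second result counts generators instead of faces. If $\theta<\pi/2$, a cone with $p$ generators has fewer than $p^2$ antipodal pairs in any dimension. Obtuse angles behave very differently.

**Theorem 1.3.** *Let $\theta\in\,]\pi/2,\pi[$ and let $k,n\geq 1$ be integers. There is a cone $K\subset\mathbb R^{2k+1}$, generated by $kn+k+1$ vectors, such that $\theta_{max}(K)=\theta$ and*

$$\operatorname{card}\mathcal A(K)=\operatorname{card}\mathcal B(K)=2n^k.$$

In fixed dimension $d\ge3$, the angle maximization problem with $p$ generators can therefore have $\Omega(p^{\lfloor(d-1)/2\rfloor})$ isolated global solutions. By the Upper Bound Theorem [10], this is also the order of the largest possible number of faces.

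Earlier counting results for polyhedral cones concern critical angles [6, 7, 8], whereas all the pairs counted here produce the same angle. The antipodal mates of a given vector are studied in [13], and a restriction on the dimensions of optimal faces appears in [1]. We know of no previous estimate of the order of $\beta_{d,\theta}$ beyond (1), apart from the linear bound for acute angles and $d\le4$ that follows from Kupavskii's theorem [9].

Lenz's configuration does not by itself show that (1) is sharp, because the cone over it has quadratically many faces. Section 3 removes this obstacle, and the quadratic entries for $\theta\le\pi/2$ then follow from Lenz's idea. The main work concerns obtuse angles, for which a vector has at most one antipodal mate and no Lenz configuration exists. The construction for this case is in Section 4, and the obstruction in $\mathbb R^4$ is in Section 7.

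## 2. Basic principles

We write $K^+$ for the positive dual cone of $K$, and $\lambda=\cos\theta$. The following facts are essentially known; see [7, Theorem 4.1 and Proposition 6.2] and [1, Theorem 4].

**Lemma 2.1.** *Let $K\subset\mathbb R^d$ be polyhedral with $\theta_{max}(K)=\theta$. Let $(u,v)\in\mathcal A(K)$, and let $U,V$ be the faces with $u\in\operatorname{ri}U$ and $v\in\operatorname{ri}V$.*

(a) *The vector $v-\lambda u$ lies in $K^+$ and is orthogonal to $U$. The vector $u-\lambda v$ lies in $K^+$ and is orthogonal to $V$.*

(b) *If $\theta<\pi/2$, then $U$ and $V$ are rays.*

(c) *If $\theta>\pi/2$, then $v$ is determined by $u$, and $\dim U+\dim V\le d$.*

*Proof.* (a) Membership in $K^+$ is the first-order optimality condition of [7, Theorem 4.1]. The linear form $\langle v-\lambda u,\cdot\rangle$ is nonnegative on $U$ and zero at $u\in\operatorname{ri}U$, so it vanishes on $U$. The other assertion is symmetric.

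(b) Write $u=\sum x_ig_i$, where the $g_i$ are the unit generators of $U$ and all $x_i>0$. Then $\lambda=\langle u,v\rangle\ge\lambda\sum x_i$. If $U$ is not a ray, then $\sum x_i>1$, contradicting $\lambda>0$.

(c) If $v'\neq v$ were another mate of $u$, then $0<\|v+v'\|<2$, and $v+v'$ would form with $u$ an angle larger than $\theta$. Next suppose that a unit vector $z$ lies in $\operatorname{span}U\cap\operatorname{span}V$. By (a), $\langle z,v\rangle=\lambda\langle z,u\rangle$ and $\langle z,u\rangle=\lambda\langle z,v\rangle$, so both products vanish. For small $t>0$, the vectors $u+tz$ and $v-tz$ lie in $K$, and the cosine of their angle is $(\lambda-t^2)/(1+t^2)<\lambda$. This is impossible. □

Our examples are assembled from pairs of cones. As in [12], let $\Theta(P,Q)$ be the largest angle between a unit vector of $P$ and a unit vector of $Q$. Let $\mathcal A(P,Q)$ be the set of pairs achieving it.

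For obtuse $\theta$, put $c=-\cos\theta\in\,]0,1[$ and consider the quadratic form

$$g(x,y)=\langle x,y\rangle+\frac c2\big(\|x\|^2+\|y\|^2\big)=\big(\langle x,y\rangle+c\|x\|\|y\|\big)+\frac c2\big(\|x\|-\|y\|\big)^2. \tag{2}$$

The second expression shows that $\Theta(P,Q)\le\theta$ if and only if $g\ge0$ on $P\times Q$. In that case, the nontrivial zeros of $g$ in $P\times Q$ are the positive multiples of the pairs of unit vectors forming the angle $\theta$.

**Lemma 2.2.** *Let $P,Q$ be pointed polyhedral cones such that $\Theta(P,Q)=\theta$ is obtuse and $\mathcal A(P,Q)$ is finite. If $a,b\in P\times Q$ and $\tau\in\,]0,1[$ satisfy $g(a+\tau b)=g(b+\tau a)=0$, then $a$ and $b$ are nonnegative multiples of a single element of $\mathcal A(P,Q)$.*

*Proof.* The binary quadratic form $(s,t)\mapsto g(sa+tb)$ is nonnegative on $\mathbb R^2_+$ and vanishes at $(1,\tau)$ and $(\tau,1)$. Its gradient therefore vanishes at two independent points, so the form is zero. Hence the pointed convex cone generated by $a$ and $b$ lies in a finite union of rays of zeros of $g$. It must lie in one of them. □

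**Corollary 2.3.** *Let $K$ be polyhedral with $\theta_{max}(K)=\theta\ne\pi/2$. If $\mathcal A(K)$ is finite, then $\operatorname{card}\mathcal B(K)=\operatorname{card}\mathcal A(K)$.*

*Proof.* The acute case follows from Lemma 2.1(b). In the obtuse case, let $z_1,z_2\in\mathcal A(K)$ both lie in $\operatorname{ri}U\times\operatorname{ri}V$. For small $\tau>0$, Lemma 2.2 applies with $P=Q=K$, $a=z_1-\tau z_2$ and $b=z_2-\tau z_1$. It gives $z_1=z_2$. □

## 3. Hiding the superfluous faces

The number of faces of $P+Q$ can be as large as the product of the numbers of faces of $P$ and $Q$. When both cones are narrow, adding one simplicial cone buries all the mixed faces and leaves the antipodal pairs unchanged.

Say that a nonzero cone is *$\delta$-close* to $e\in S_d$ if all its unit vectors lie within distance $\delta$ of $e$. A cone is *solid* if it has nonempty interior.

**Lemma 3.1.** (Shielding Principle) *Let $\bar u,\bar v\in S_d$ form an angle $\theta\in\,]0,\pi[$. There is $\delta>0$ with the following property. If $P,Q$ are polyhedral cones, $\delta$-close to $\bar u,\bar v$ respectively, with $\Theta(P,Q)=\theta$, then some solid polyhedral cone $K\supset P\cup Q$ satisfies:*

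(a) *$\theta_{max}(K)=\theta$, and $\mathcal A(K)$ is the disjoint union of $\mathcal A(P,Q)$ and $\mathcal A(Q,P)$;*

(b) *for $(u,v)\in\mathcal A(P,Q)$, the smallest face of $K$ containing $u$ is the smallest face of $P$ containing $u$, and likewise for $v$ and $Q$;*

(c) *$\operatorname{card}\mathcal F(K)\le1+2^d\,[\operatorname{card}\mathcal F(P)+\operatorname{card}\mathcal F(Q)]$.*

*Proof.* Let $\bar w=(\bar u+\bar v)/\|\bar u+\bar v\|$. Consider first arbitrary polyhedral cones $P,Q,W$ that are $\eta$-close to $\bar u,\bar v,\bar w$, and put $K=P+Q+W$.

The form $\langle\bar w,\cdot\rangle$ is positive at $\bar u,\bar v,\bar w$. For small $\eta$, the three summands of a unit vector of $K$ thus have bounded norms, and that vector lies within $O(\eta)$ of $\operatorname{cone}\{\bar u,\bar v\}$. Also, $\theta_{max}(K)\ge\theta-O(\eta)$. As $\eta\to0$, the antipodal pairs of such cones can therefore accumulate only at $(\bar u,\bar v)$ and $(\bar v,\bar u)$.

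The vector $\bar v-\lambda\bar u$ has positive inner product with $\bar v$ and $\bar w$, and a symmetric statement holds for $\bar u-\lambda\bar v$. We can thus fix $\eta$ so small that $P,Q$ are pointed, $P\cap Q=\{0\}$, and every $(u,v)\in\mathcal A(K)$ satisfies, after a possible exchange of $u$ and $v$,

$$\begin{aligned}&\big\langle v-\langle u,v\rangle u,\,x\big\rangle>0\quad\text{for all nonzero }x\in Q\cup W,\\&\big\langle u-\langle u,v\rangle v,\,x\big\rangle>0\quad\text{for all nonzero }x\in P\cup W.\end{aligned}\tag{3}$$

Now fix a solid simplicial cone $W$, $\eta$-close to $\bar w$, with $\bar w\in\operatorname{int}W$. Choose $\delta\le\eta$ such that $x+y\in\operatorname{int}W$ whenever $\|x-\bar u\|\le\delta$ and $\|y-\bar v\|\le\delta$. Let $P,Q$ be as in the statement, and let $K=P+Q+W$.

Take an antipodal pair satisfying (3), and put $h=v-\langle u,v\rangle u\in K^+$. By (3), $K\cap h^\perp=P\cap h^\perp$. This set contains $u$ and is a face of both $K$ and $P$. The same argument applies to $v$ and $Q$. This proves (a) and (b).

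Every face $G$ of $K$ is the sum of the faces $G\cap P$, $G\cap Q$ and $G\cap W$ of the three summands. If the first two are both nonzero, then $G$ meets $\operatorname{int}W$, so $G=K$. Since $W$ has $2^d$ faces, (c) follows. □

## 4. Many antipodal pairs: the obtuse case

In this section $\theta\in\,]\pi/2,\pi[$, and $c,g$ are as in (2). We link $k$ three-dimensional cones in a chain, so that the axial coordinate of each is tied to a transversal coordinate of the next. This recalls the tower of variables of Ben-Tal and Nemirovski [2]. Here the links are not imposed as constraints. Consecutive blocks are placed in different cones, and maximality of the angle enforces the links.

Let $e_0,\dots,e_k,f_1,\dots,f_k$ be an orthonormal basis of $\mathbb R^{2k+1}$. Given real numbers $r_0$ and $r_j,s_j,t_j,y_j$ $(1\le j\le k)$, set

$$\begin{aligned}x&=\sum_{j\text{ odd}}(r_je_j+s_je_{j-1}+t_jf_j)+\sum_{j\text{ even}}y_jf_j,\\ x'&=r_0e_0+\sum_{j\text{ even}}(r_je_j+s_je_{j-1}+t_jf_j)+\sum_{j\text{ odd}}y_jf_j,\end{aligned}\tag{4}$$

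where all sums run over $1\le j\le k$. Then $\|x\|^2+\|x'\|^2$ is the sum of the squares of all the variables, and

$$\langle x,x'\rangle=\sum_{j=1}^k(r_{j-1}s_j+t_jy_j).$$

Put $\gamma_1=c$, $\gamma_j=c/2$ for $2\le j\le k$, and $\gamma_{k+1}=0$. The numbers

$$\mu_j=c-\gamma_{j+1},\qquad \nu_j=\gamma_j^{-1}-c,\qquad \rho=c^{-1}-c\qquad(1\le j\le k)$$

are positive. Completing squares gives

$$2g(x,-x')=\sum_{j=1}^k\big[\mu_jr_j^2-\nu_js_j^2-\rho t_j^2\big]+\sum_{j=1}^k\gamma_j\Big(r_{j-1}-\frac{s_j}{\gamma_j}\Big)^2+c\sum_{j=1}^k\Big(y_j-\frac{t_j}c\Big)^2.\tag{5}$$

Choose distinct numbers $\omega_1,\dots,\omega_n\in\,]0,\pi/2[$. Let $C_j\subset\mathbb R^3_+$ be the cone generated by

$$\big(\mu_j^{-1/2},\ \nu_j^{-1/2}\cos\omega_i,\ \rho^{-1/2}\sin\omega_i\big),\qquad i=1,\dots,n.\tag{6}$$

Let $P$ be the set of vectors $x$, and $Q$ the set of vectors $-x'$, obtained from (4) under the conditions

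$$r_0\ge0,\qquad y_j\ge0,\qquad(r_j,s_j,t_j)\in C_j\qquad(1\le j\le k).$$

The vectors $x$ and $x'$ involve disjoint sets of variables, so these conditions parametrize $P\times Q$. Together, $P$ and $Q$ have $kn+k+1$ generators.

**Proposition 4.1.** *One has $\Theta(P,Q)=\theta$, and $\mathcal A(P,Q)$ consists of exactly $n^k$ pairs, indexed by $(i_1,\dots,i_k)\in\{1,\dots,n\}^k$. Each pair is the value at $(\omega_{i_1},\dots,\omega_{i_k})$ of a continuous map that depends only on $k$ and $\theta$.*

*Proof.* By the triangle inequality in $\mathbb R^2$, the $j$-th bracket in (5) is nonnegative on $C_j$ and vanishes exactly on the $n$ rays generated by (6). Thus $g\ge0$ on $P\times Q$. Equality holds if and only if each $(r_j,s_j,t_j)$ lies on one of these rays and

$$r_{j-1}=s_j/\gamma_j,\qquad y_j=t_j/c\qquad(1\le j\le k).$$

If $r_k=0$, all variables vanish, by descending induction. Otherwise normalize $r_k=1$. The choice of a ray of $C_k$ determines $s_k,t_k,y_k$ and $r_{k-1}$, all positive. The choice of a ray of $C_{k-1}$ then determines the next group of variables, and so on. We obtain exactly $n^k$ rays of zeros, given by formulas that are continuous in the chosen angles. □

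Passing from two cones to one requires care, since the maximal angle of $P+Q$ could involve mixed vectors. An identity excludes this.

**Lemma 4.2.** (Sum Principle) *Let $P,Q$ be polyhedral cones, each of maximal angle at most $\pi/2$. Suppose that $\Theta(P,Q)=\theta$ is obtuse and $\mathcal A(P,Q)$ is finite. Then*

$$\theta_{max}(P+Q)=\theta,\qquad\mathcal A(P+Q)=\mathcal A(P,Q)\cup\mathcal A(Q,P).$$

*Proof.* Let $\tau\in\,]0,1[$ solve $2\tau=c(1+\tau^2)$. For $p,p'\in P$ and $q,q'\in Q$, put $a=(p,q')$ and $b=(p',q)$. Expanding both sides shows that

$$g(p+q,\,p'+q')=\frac{g(a+\tau b)+g(b+\tau a)}{1+\tau^2}+(1-c^2)\big(\langle p,p'\rangle+\langle q,q'\rangle\big).$$

Every term on the right is nonnegative, so $\theta_{max}(P+Q)=\theta$.

If the left side vanishes, Lemma 2.2 gives $a=s(u,v)$ and $b=t(u,v)$, with $s,t\ge0$ and $(u,v)\in\mathcal A(P,Q)$. Moreover, $st=\langle p,p'\rangle=0$. Hence $(p+q,p'+q')=(su+tv,\,tu+sv)$ is a multiple of $(u,v)$ or of $(v,u)$. □

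*Proof of Theorem 1.3.* The cones $P$ and $-Q$ of Proposition 4.1 lie in the nonnegative orthant of the chosen basis. Thus $P\cap Q=\{0\}$, and Lemma 4.2 applies to $K=P+Q$. It gives $\operatorname{card}\mathcal A(K)=2n^k$. Corollary 2.3 completes the proof. □

## 5. The quadratic lower bound

**Theorem 5.1.** *Let $\theta\in\,]0,\pi[$. Assume $d\ge5$ if $\theta\ne\pi/2$, and $d\ge6$ if $\theta=\pi/2$. For each $n\ge3$ there is a solid polyhedral cone $K\subset\mathbb R^d$ with*

$$\theta_{max}(K)=\theta,\qquad\operatorname{card}\mathcal F(K)\le4^{d+3}n,\qquad\operatorname{card}\mathcal B(K)\ge2n^2.$$

*If $\theta\neq\pi/2$, then $\mathcal A(K)$ can also be taken finite.*

*Proof.* We regard $\mathbb R^5$ or $\mathbb R^6$ as a subspace of $\mathbb R^d$. Recall that a cone over an $n$-gon has $2n+2$ faces.

• *Case $\theta<\pi/2$.* Following Lenz, let $P$ and $Q$ be generated by

$$p_i=\big(\sqrt\lambda,\ \sqrt{1-\lambda}\,z_i,\ 0\big),\qquad q_i=\big(\sqrt\lambda,\ 0,\ \sqrt{1-\lambda}\,z_i\big)\quad\in\ \mathbb R\times\mathbb R^2\times\mathbb R^2,$$

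where $z_1,\dots,z_n\in S_2$ are distinct. For unit vectors $u=\sum x_ip_i\in P$ and $v=\sum y_jq_j\in Q$, with nonnegative coefficients,

$$\langle u,v\rangle=\lambda\Big(\sum x_i\Big)\Big(\sum y_j\Big)\ge\lambda,$$

with equality exactly at the $n^2$ pairs $(p_i,q_j)$. Take all the $z_i$ sufficiently near a fixed point of $S_2$. Lemma 3.1 and Corollary 2.3 give $\operatorname{card}\mathcal B(K)=2n^2$ and $\operatorname{card}\mathcal F(K)\le1+2^d(4n+4)$.

• *Case $\theta=\pi/2$.* Let $C\subset\mathbb R^3$ be generated by the vectors $(1,z_i)$, and take $P=C\times\{0\}$ and $Q=\{0\}\times C$. Apply Lemma 3.1 as before. By part (b), the extreme rays of $P$ and $Q$ are faces of $K$. They supply $2n^2$ elements of $\mathcal B(K)$.

• *Case $\theta>\pi/2$.* Use Proposition 4.1 with $k=2$. Let $(\bar u,\bar v)$ be the pair corresponding to $(\pi/4,\pi/4)$, and let $\delta$ be given by Lemma 3.1. Choose solid simplicial cones $T,T'\subset\mathbb R^d$ that are $\delta$-close to $\bar u,\bar v$ and contain these vectors in their interiors. If all the $\omega_i$ are sufficiently near $\pi/4$, then $\mathcal A(P,Q)\subset T\times T'$. Consequently,

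$$\Theta(P\cap T,\,Q\cap T')=\theta,\qquad \mathcal A(P\cap T,\,Q\cap T')=\mathcal A(P,Q).$$

The cones $P$ and $Q$ are linearly isomorphic to $C_1\times\mathbb R_+$ and $C_2\times\mathbb R_+^2$, so together they have $12(n+1)$ faces. A face of an intersection of two cones is an intersection of faces. Hence cutting by $T$ or $T'$ multiplies the number of faces by at most $2^d$. Lemma 3.1 and Corollary 2.3 now give

$$\operatorname{card}\mathcal B(K)=2n^2,\qquad\operatorname{card}\mathcal F(K)\le1+12\cdot4^d(n+1)\le 4^{d+3}n.\qquad\square$$

## 6. Can the dimension be lowered?

A linear lower bound holds for every $d\ge3$ and every $\theta$. Inscribe a regular $2n$-gonal cone in a three-dimensional revolution cone of half-aperture $\theta/2$. It has $4n+2$ faces, and opposite generators are antipodal. In the following cases, this order cannot be exceeded.

**Proposition 6.1.** *There is an absolute constant $C$ such that $\beta_{d,\theta}(N)\le CN$ in each of these cases:*

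(a) *$\theta<\pi/2$ and $d\le4$;*

(b) *$\theta=\pi/2$ and $d\le5$;*

(c) *$\theta>\pi/2$ and $d\le3$.*

*Proof.* (a) Kupavskii [9, Theorem 2] proved that a set of $m$ points of diameter $1$, on a three-dimensional sphere of radius greater than $1/\sqrt2$, has at most $2m-2$ diameters. Apply this to the unit generators of $K$, divided by $2\sin(\theta/2)$. By Lemma 2.1(b), $\operatorname{card}\mathcal B(K)\le4N$.

(b) We first show that $K$ has $O(N)$ pairs of nested faces. A section of $K$ is a polytope of dimension at most $4$. A $3$-polytope with $m$ facets has at most $3m$ edges, hence at most $12m$ complete flags. Summing over facets, a $4$-polytope with $m$ two-dimensional faces has at most $24m$ complete flags. Lower dimensions are immediate. Thus $\mathcal F(K)$ has at most $24N$ maximal chains, each with at most six members, which proves the claim.

Now $K\subset K^+$, so antipodal faces $U,V$ are orthogonal, and

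$$G=K\cap U^\perp,\qquad H=K\cap G^\perp$$

are faces containing $V$ and $U$, respectively. Since $\dim G+\dim H\le5$, one of them has dimension at most $2$, and hence at most three nonzero faces. If it is $G$, there are at most three choices of $V$ for a given $U$. If it is $H$, there are at most three choices of $U$ for a given nested pair $V\subset G$. Both counts are $O(N)$.

(c) By Lemma 2.1(c), one of two antipodal faces is a ray, and it determines the other. Hence $\operatorname{card}\mathcal B(K)\le2N$. □

## 7. Obtuse cones in four dimensions

Throughout this section, $K\subset\mathbb R^4$ is polyhedral, has $N$ faces, and has maximal angle $\theta\in\,]\pi/2,\pi[$. In particular, $\sin2\theta\ne0$. By Lemma 2.1(c), at most $2N$ elements of $\mathcal B(K)$ involve a ray. The others are pairs of two-dimensional faces.

For a two-dimensional face $U$, let $\Pi_U$ be the orthogonal projection onto $\operatorname{span}U$, and let $R_U=2\Pi_U-I$. Different faces span different planes. Call $U$ and $V$ *linked* if $e^{2i\theta}$ is an eigenvalue of $R_UR_V$.

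If $(u,v)\in\operatorname{ri}U\times\operatorname{ri}V$ is antipodal, then $\Pi_Uv=\lambda u$ and $\Pi_Vu=\lambda v$ by Lemma 2.1(a). So $R_U$ and $R_V$ act on $\operatorname{span}\{u,v\}$ as the reflections in the lines $\mathbb Ru$ and $\mathbb Rv$, and

$$R_UR_V\ \text{ rotates }\ \operatorname{span}\{u,v\}\ \text{ through the angle }\pm2\theta.\tag{7}$$

Antipodal faces are therefore linked. The converse fails in a strong sense.

**Proposition 7.1.** *Let $\mathcal U,\mathcal V$ be families of two-dimensional faces of $K$, with every member of $\mathcal U$ linked to every member of $\mathcal V$. Then at most $C(\operatorname{card}\mathcal U+\operatorname{card}\mathcal V)$ pairs in $\mathcal U\times\mathcal V$ are antipodal, where $C$ is an absolute constant.*

The proof uses the classical description of planes in $\mathbb R^4$ by quaternions. If $p,q$ are unit quaternions with real parts $\cos\alpha,\cos\beta$, then $w\mapsto pwq$ is an isometry with eigenvalues $e^{i(\pm\alpha\pm\beta)}$ and trace $4\cos\alpha\cos\beta$. For imaginary unit quaternions $a,b$, the map $w\mapsto-awb$ is thus an orthogonal involution of trace zero, that is, the reflection in a plane. The plane with orthonormal basis $e,f$ is obtained from $a=f\bar e$ and $b=\bar ef$. The *label* $(a,b)$ of a plane is unique up to a common sign.

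Fix labels $(a(U),b(U))$ for $U\in\mathcal U$ and $(a'(V),b'(V))$ for $V\in\mathcal V$. Write

$$x=\langle a,a'\rangle=\cos\alpha,\qquad y=\langle b,b'\rangle=\cos\beta,\qquad\alpha,\beta\in[0,\pi].$$

Since $R_UR_Vw=(-aa')w(-b'b)$, the eigenvalues of $R_UR_V$ are $e^{i(\pm\alpha\pm\beta)}$. For linked faces, $2\theta\equiv\pm\alpha\pm\beta \pmod{2\pi}$. Hence $(y-x\cos2\theta)^2=(1-x^2)\sin^22\theta$, or equivalently

$$x^2+y^2-2xy\cos2\theta=\sin^22\theta.\tag{8}$$

In the next three lemmas, $\mathcal U,\mathcal V$ are as in Proposition 7.1, and "boundedly many" refers to an absolute constant. If both families are partitioned into boundedly many classes, it suffices to prove the proposition for each pair of classes.

**Lemma 7.2.** *One can partition $\mathcal U$ and $\mathcal V$ into boundedly many classes so that, on each pair of classes, one of the following holds:*

(i) *all the vectors $a(U),a'(V)$ lie in one plane through the origin, and so do all the vectors $b(U),b'(V)$;*

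(ii) *one of the four maps $a,b,a',b'$ takes at most four values.*

*Proof.* Extend $x$ and $y$ bilinearly, so that (8) becomes an equation on $\mathbb C^6\times\mathbb C^6$. Let $Y_0$ be the set of points satisfying (8) with every label from $\mathcal U$. Let $X_0$ be the set of points satisfying (8) with every point of $Y_0$. The labels from $\mathcal U$ lie in $X_0$, and those from $\mathcal V$ lie in $Y_0$.

Each of these sets is defined by polynomials of degree at most $2$ in six variables, hence by at most $28$ such polynomials. By Bézout's inequality [5, Example 12.3.1], each has at most $2^{28}$ irreducible components. After partitioning, we may assume that the labels lie in irreducible components $X\subset X_0$ and $Y\subset Y_0$.

The left side of (8) equals $(y-xe^{2i\theta})(y-xe^{-2i\theta})$. Therefore the polynomial

$$z=(y-xe^{2i\theta})/\sin2\theta$$

has no zero on $X\times Y$. Rosenlicht's theorem [11] states that a nowhere vanishing regular function on a product of two irreducible complex varieties is a product of such functions on the factors. Thus $z=\varphi(U)\psi(V)$ at the labels. There $|z|=1$, so we may normalize $|\varphi|=|\psi|=1$. Moreover,

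$$x=-\operatorname{Im}(\varphi\psi),\qquad y=-\operatorname{Im}(e^{-2i\theta}\varphi\psi).$$

The first formula provides unit vectors $\xi(U),\xi'(V)\in\mathbb R^2$ such that $\langle a(U),a'(V)\rangle=\langle\xi(U),\xi'(V)\rangle$. Equip $\mathbb R^3\times\mathbb R^2$ with the nondegenerate form $\langle a,a'\rangle-\langle\xi,\xi'\rangle$. The two families $(a(U),\xi(U))$ and $(a'(V),\xi'(V))$ consist of isotropic vectors and span mutually orthogonal subspaces. One of these subspaces, say the first one $S$, has dimension at most $2$.

If $S$ is not a totally isotropic plane, it contains at most two isotropic lines, and $a$ takes at most four values. If it is, then $S^\perp/S$ is a nondegenerate line, so every isotropic vector of $S^\perp$ lies in $S$. In that case all the $a(U),a'(V)$ lie in the projection of $S$ to $\mathbb R^3$. The same reasoning applied to $y$ gives the corresponding alternative for $b,b'$. □

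**Lemma 7.3.** *Under condition (i), each $U\in\mathcal U$ is antipodal to at most eight members of $\mathcal V$.*

*Proof.* Let $\ell,\ell'$ be imaginary unit quaternions normal to the two planes in (i), and let $Rw=-\ell w\ell'$. Denote the two-dimensional eigenspaces of $R$ by $E_+$ and $E_-$. Orthogonal imaginary quaternions anticommute, so $R$ commutes with every $R_U$ and every $R_V$.

Since $\ell a(U)$ is imaginary, both $R$ and $RR_U$ have trace zero. Hence $R\Pi_U$ has trace zero, and $\operatorname{span}U$ has an orthonormal basis $e\in E_+$, $f\in E_-$. Likewise, $\operatorname{span}V$ has an orthonormal basis $e'\in E_+$, $f'\in E_-$.

In the basis $e,f$, the restriction of $\Pi_U\Pi_V$ to $\operatorname{span}U$ is diagonal, with entries $\langle e,e'\rangle^2$ and $\langle f,f'\rangle^2$. An antipodal pair $(u,v)\in\operatorname{ri}U\times\operatorname{ri}V$ satisfies $\Pi_U\Pi_Vu=\lambda^2u$. So either $u\in\{\pm e,\pm f\}$, or both entries equal $\lambda^2$.

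The first case allows at most four faces $V$, by Lemma 2.1(c). The second allows at most two lines $\mathbb Re'$ and two lines $\mathbb Rf'$, hence at most four faces. □

Case (ii) includes a genuine two-parameter family of solutions of (8), formed by left and right Clifford parallels on two coaxial tori of the three-sphere. To control it, we use the convexity of $K$.

**Lemma 7.4.** *Under condition (ii), the number of antipodal pairs in $\mathcal U\times\mathcal V$ is $O(\operatorname{card}\mathcal U+\operatorname{card}\mathcal V)$, with an absolute constant.*

*Proof.* We may exchange the two families. We may also apply quaternion conjugation to $K$, which exchanges the two entries of every label. After partitioning, we can thus assume that $a$ is constant on $\mathcal U$. The vectors $b(U)$ are then distinct.

*Step 1: reduction to constant $b'$, $x$ and $y$.* The assertion is trivial if $\operatorname{card}\mathcal U\le4$, so fix five members of $\mathcal U$. For a given $V$, the number $x$ is independent of $U$, and (8) leaves at most two values for $y$. Hence $b'(V)$ is normal to the affine plane through three of the five points $b(U)$. Three distinct points of a sphere are not collinear, so there are at most twenty possibilities for $b'(V)$.

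Partition $\mathcal V$ so that $b'$ is constant. Now $x$ depends only on $V$, and $y$ only on $U$. By (8), each takes at most two values, and one more partition makes both constant. If $|x|=1$ or $|y|=1$, one family has a single member and we are done. Assume therefore that $\alpha,\beta\in\,]0,\pi[$. Two of the numbers $e^{i(\pm\alpha\pm\beta)}$ can then coincide only if they are real. So $e^{2i\theta}$ is a simple eigenvalue of every $R_UR_V$.

*Step 2: location of the antipodal points.* We may assume that some $(U_0,V_0)\in\mathcal U\times\mathcal V$ is antipodal, with antipodal points $(u,v)$. Consider the commutative group of isometries

$$G_{\sigma,\tau}w=e^{\sigma a}\,w\,e^{\tau b'}.$$

The map $G_{\sigma,\tau}$ sends the plane with label $(a_0,b_0)$ to the plane with label

$$\big(e^{\sigma a}a_0e^{-\sigma a},\ e^{-\tau b'}b_0e^{\tau b'}\big).$$

It rotates the first entry by $2\sigma$ about $a$, and the second by $-2\tau$ about $b'$. The points $a'(V)$ lie on one circle about $a$, and the points $b(U)$ on one circle about $b'$. Hence there are injective maps $\sigma:\mathcal V\to[0,\pi[$ and $\tau:\mathcal U\to[0,\pi[$ such that $G=G_{\sigma(V),\tau(U)}$ sends $\operatorname{span}U_0$ to $\operatorname{span}U$ and $\operatorname{span}V_0$ to $\operatorname{span}V$.

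Suppose that $(U,V)$ is antipodal, with antipodal points $(\tilde u,\tilde v)$. By (7) and the simplicity of $e^{2i\theta}$,

$$\operatorname{span}\{\tilde u,\tilde v\}=\operatorname{span}\{Gu,Gv\}.$$

Intersecting with $\operatorname{span}U$ and $\operatorname{span}V$ gives $\tilde u=\pm Gu$ and $\tilde v=\pm Gv$. Since $\lambda\ne0$, the two signs agree. Call this common sign the sign of $(U,V)$.

*Step 3: monotonicity.* Let $h=v-\lambda u\neq0$. By Lemma 2.1(a), $h$ is orthogonal to $\operatorname{span}U_0=\operatorname{span}\{u,au\}$. Since $vb'\in\operatorname{span}V_0$, we also have

$$\langle h,ub'\rangle=\langle v,ub'\rangle=-\langle vb',u\rangle=-\lambda\langle vb',v\rangle=0.$$

It follows that

$$\langle h,G_{\sigma,\tau}u\rangle=\kappa\sin\sigma\sin\tau,\qquad\kappa=\langle h,aub'\rangle.\tag{9}$$

The plane $\operatorname{span}\{ub',aub'\}$ is the image of $\operatorname{span}U_0$ under $G_{0,\pi/2}$. As $|y|<1$, their labels show that these two planes are distinct. Both are invariant under left multiplication by $a$, so together they span $\mathbb R^4$. Hence $\kappa\ne0$.

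Take two antipodal pairs of faces with the same sign $\epsilon$ and with parameters $(\sigma_1,\tau_1)$ and $(\sigma_2,\tau_2)$. Then $\epsilon G_{\sigma_1,\tau_1}h\in K^+$ and $\epsilon G_{\sigma_2,\tau_2}u\in K$. By (9),

$$\kappa\sin(\sigma_2-\sigma_1)\sin(\tau_2-\tau_1)\ge0.$$

All parameters lie in $[0,\pi[$, so this says that $\kappa(\sigma_2-\sigma_1)(\tau_2-\tau_1)\ge0$. The antipodal pairs of a given sign therefore form a monotone chain in the grid $\sigma(\mathcal V)\times\tau(\mathcal U)$. Such a chain has fewer than $\operatorname{card}\mathcal U+\operatorname{card}\mathcal V$ elements. □

Lemmas 7.2-7.4 prove Proposition 7.1.

**Theorem 7.5.** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that every polyhedral cone $K\subset\mathbb R^4$ with $N$ faces and maximal angle in $]\pi/2,\pi[$ satisfies*

$$\operatorname{card}\mathcal B(K)\le C_\varepsilon N^{8/5+\varepsilon}.$$

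*Proof.* We use the following theorem of Do [3]. Suppose that a bipartite graph between two sets of at most $N$ points of $\mathbb R^m$ is defined by a semialgebraic relation of bounded description complexity. Then its edge set is a union of complete bipartite graphs $\mathcal U_i\times\mathcal V_i$ with

$$\sum_i(\operatorname{card}\mathcal U_i+\operatorname{card}\mathcal V_i)=O\big(N^{2m/(m+1)+\varepsilon}\big).$$

The constant depends only on $m$, $\varepsilon$ and the complexity.

Choose an orthogonal splitting $\mathbb R^4=\mathbb R^2\times\mathbb R^2$ in which the span of every two-dimensional face is the graph of a $2\times2$ matrix. This represents these faces by distinct points of $\mathbb R^4$. Two faces are linked exactly when

$$\det\big[(R_UR_V)^2-2\cos2\theta\,R_UR_V+I\big]=0.$$

After clearing positive denominators, this is a polynomial equation of bounded degree in the entries of the two matrices. Apply Do's theorem with $m=4$ to the graph of linked pairs, and then Proposition 7.1 to each $\mathcal U_i\times\mathcal V_i$. Adding the at most $2N$ pairs that involve a ray gives the result. □

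Theorem 5.1, Section 6 and Theorem 7.5 together prove Theorem 1.2.

## 8. By way of conclusion

Two questions remain open. The first is the exact order of $\beta_{4,\theta}(N)$ for obtuse $\theta$: we have excluded quadratic growth, but we have no superlinear example. The second is whether the exponent $\lfloor(d-1)/2\rfloor$ given by Theorem 1.3 is best possible for obtuse cones with $p$ generators when $d\ge4$. Inequality (1) and the Upper Bound Theorem show that it can at most be doubled.

## References

[1] Barbarino, G., Gillis, N., Sossa, D.: Computing the least cone-constrained singular value of matrices. arXiv:2504.04069 (2025)

[2] Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193-205 (2001)

[3] Do, T.: Representation complexities of semialgebraic graphs. SIAM J. Discrete Math. **33**, 1864-1877 (2019)

[4] Erdős, P.: On sets of distances of $n$ points in Euclidean space. Magyar Tud. Akad. Mat. Kutató Int. Közl. **5**, 165-169 (1960)

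[5] Fulton, W.: Intersection Theory, 2nd edition. Springer-Verlag, Berlin, 1998

[6] Gourion, D., Seeger, A.: Critical angles in polyhedral convex cones: numerical and statistical considerations. Math. Program. **123**, 173-198 (2010)

[7] Iusem, A., Seeger, A.: On pairs of vectors achieving the maximal angle of a convex cone. Math. Program. **104**, 501-523 (2005)

[8] Iusem, A., Seeger, A.: Searching for critical angles in a convex cone. Math. Program. **120**, 3-25 (2009)

[9] Kupavskii, A.: Diameter graphs in $\mathbb R^4$. Discrete Comput. Geom. **51**, 842-858 (2014)

[10] McMullen, P.: The maximum numbers of faces of a convex polytope. Mathematika **17**, 179-184 (1970)

[11] Rosenlicht, M.: Toroidal algebraic groups. Proc. Amer. Math. Soc. **12**, 984-988 (1961)

[12] Seeger, A., Sossa, D.: Critical angles between two convex cones I. General theory. TOP **24**, 44-65 (2016)

[13] Seeger, A., Torki, M.: The Gauss map of a nonsmooth convex cone and the antipodal mate property. J. Convex Anal. **32**, 835-850 (2025)

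[14] Swanepoel, K.J.: Unit distances and diameters in Euclidean spaces. Discrete Comput. Geom. **41**, 1-27 (2009)
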